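# Kaczmarz type regularization methods with a changing order of the equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Landweber–Kaczmarz iteration for $p\ge2$ linear ill-posed equations $A_ix=y_i$ in Hilbert spaces, with $\|A_i\|^2\le\omega<2$, when each sweep may visit the equations in a different order. Under Hölder source conditions below an explicit exponent, we prove order optimal rates for every sequence of orderings. The supremum of the source exponents $\nu\le1/2$ for which the exact-data rate $k^{-\nu}$ survives all changes of order is always strictly less than $1/2$. For $\omega\le1$ it is of exact order $1/(1+\omega p)$. A loss already occurs for two equations and arbitrarily small stepsizes, when one switches between the classical and the symmetric method, although each of the two attains the rate $k^{-1/2}$ on the example. For compact operators the supremum is $1/2$, and in general it is not attained.

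**MSC.** Primary: 65J20; Secondary: 65F10, 47A52.

**Keywords.** Ill-posed systems; Landweber–Kaczmarz; Variable ordering; Convergence rates; Saturation.

## 1 Introduction

### The problem under consideration

Let $A_i:X\to Y_i$ be bounded linear operators between real Hilbert spaces, and let $x^\dagger$ solve
$$A_ix=y_i,\qquad i=0,\dots,p-1,\quad p\ge2. \tag{1}$$
Bold letters denote block quantities, so that (1) reads $\mathbf Ax=\mathbf y$. The available data satisfy $\|\mathbf y^\delta-\mathbf y\|\le\delta$. We absorb stepsizes and preconditioners into the equations and assume throughout that
$$\max_i\|A_i\|^2\le\omega<2. \tag{2}$$
Smoothness relative to an initial guess $x_0$ is measured by the classical source condition
$$x_0-x^\dagger\in\mathcal R\big((\mathbf A^*\mathbf A)^\nu\big). \tag{3}$$
The optimal order of accuracy under (3) is $\delta^{2\nu/(2\nu+1)}$ [5]. For $\nu=1/2$ the range in (3) equals $\mathcal R(\mathbf A^*)$.

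### Kaczmarz type methods

The Landweber–Kaczmarz (LK) method sweeps repeatedly through (1), making one Landweber step per equation. Its symmetric variant (sLK) alternates forward and backward sweeps. Kindermann and Leitão [8] proved convergence rates for both methods and for their implicit counterparts. For sLK they allow (3) with $\nu\le1/2$. For LK they use a smallness assumption and a source condition adapted to the ordering.

The following results are the closest to ours. Several concern orthogonal projections, that is, the case where each $A_i^*A_i$ is a projection.

- [1995] Projections in quasi-periodic order [14]; convergence without rates.
- [2014] LK and sLK, fixed order [8]; rates as described above.
- [2016] Projections, fixed order [1]; rates on ranges of powers of $I-T$, where $T$ is the sweep operator.
- [2017] Random reordering [11]; linear rates depending on the condition number.
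- [2020] Projections, fixed order [2]; rate $k^{-1/(4p\sqrt p+2)}$ after $k$ sweeps for $\nu=1/2$.
- [2023] Projections, fixed order [13]; the sharp rate $k^{-1/2}$ for $\nu=1/2$.
- [2026] Matrices, fixed order [15]; tight non-asymptotic bounds.

The sharp polynomial rates in this list rest on estimates for the powers of a single operator. We know of no earlier work that determines what becomes of them when the order changes.

### Aim and scope

Since LK and sLK are built from the same two sweeps, it is natural to ask: *may one switch between them, or more generally reorder the equations after each sweep, without losing the rate?*

Let $\nu(p,\omega)$ be the supremum of all $\nu\in(0,1/2]$ with the following property. For every system satisfying (2), every sequence of orderings and every solution satisfying (3), the error after $k$ sweeps with exact data is $O(k^{-\nu})$. Define $\theta\in(0,\pi/2)$ and $\nu_*$ by
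$$\tan\theta=\frac{\omega}{2-\omega}\cot\frac{\pi}{2p},\qquad \nu_*=\frac{\cos\theta}{1+\cos\theta}. \tag{4}$$
Our answer has four parts.

1. For $\nu<\nu_*$ every sequence of orderings gives the optimal order, with a-priori stopping and with the discrepancy principle. For compact $\mathbf A$ this holds for all $\nu<1/2$ (Theorem 1).
2. For all $p$ and $\omega$ we have $\nu(p,\omega)<1/2$. Switching between LK and sLK suffices to cause the loss, even for solutions that satisfy (3) for every $\nu$ (Theorem 2).
3. For $\omega\le1$, $\nu(p,\omega)$ is of exact order $1/(1+\omega p)$. For large $\omega p$ two orderings suffice to show this (Theorem 3 and Corollary 1).
4. For compact operators and $\nu=1/2$, the rate $k^{-1/2+o(1)}$ given by part 1 cannot be improved (Theorem 4).

In particular, the rate $k^{-1/2}$ of [13] does not extend to quasi-periodic products of $p$ projections for large $p$. If each sweep uses every projection once, the worst-case exponent is of order $1/p$.

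Several ideas have precedents. Section 2 uses a midpoint version of the Gauss–Seidel form of a sweep [10, 4]. Following the error together with the size of a representer, as in Section 3, is familiar from greedy approximation [3, 2]. Theorem 2 is related in spirit to the failure of maximal regularity for non-autonomous forms [6]. Theorem 3 moves a vector along an orthonormal sequence, as do the divergent products in [9], and it uses the phase produced by a closed loop of projections [12].

Section 2 introduces the iteration and an inequality valid for every sweep. Section 3 contains the convergence rates and Section 4 the lower bounds. Section 5 discusses the results.

## 2 Kaczmarz iterations with variable ordering

### 2.1 Sweeps and schedules

A *sweep* applies the steps
$$x\mapsto x-A_i^*(A_ix-y_i^\delta)$$
once for each $i$, in some order. A *schedule* is a sequence of orderings, one for each sweep. LK uses only the forward ordering $0,\dots,p-1$, while sLK alternates it with the backward ordering.

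We write $x_k^\delta$ for the iterate after $k$ sweeps, $x_k$ for the iterate with exact data and the same schedule, and $e_k=x_k-x^\dagger$. By (2), each $I-A_i^*A_i$ is nonexpansive, so $\|e_k\|$ is nonincreasing. The letters $c,C$ denote positive constants that may change from line to line.

**Remark 2.1.** The implicit step $x_+=x-A_i^*(A_ix_+-y_i^\delta)$ of the iterated Tikhonov–Kaczmarz method is the explicit step for the $i$-th equation multiplied by $(I+A_iA_i^*)^{-1/2}$. The weighted system satisfies (2) with $\omega=a/(1+a)$, where $a=\max_i\|A_i\|^2$. Every system with $\omega<1$ arises in this way. By Heinz' inequality [5], the weights do not change (3) for $\nu\le1/2$. In this range of $\nu$, our results therefore carry over to the implicit method, with weighted residuals and noise levels.

### 2.2 Sweeps as midpoint steps

Consider one sweep with exact data, taking the error $e$ to $e_+$. Let $r_i$ be the residual of the $i$-th equation at the moment it is visited. Then $e_+=e-\mathbf A^*\mathbf r$. Put
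$$\bar e=\tfrac12(e+e_+),\qquad \mathbf u=\mathbf A\bar e,\qquad \rho_0=(1-\omega/2)/\cos\theta.$$

**Lemma 2.2.** *We have $\mathbf u=\mathbf N\mathbf r$, where $\mathbf N$ is an invertible operator depending only on the system and the ordering. If $\mathbf A$ is compact, so is $\mathbf N-I$. Moreover, for all $\mathbf r$,*
$$\|\mathbf N\mathbf r\|^2+\rho_0^2\|\mathbf r\|^2\le\frac{2\rho_0}{\cos\theta}\,(\mathbf N\mathbf r,\mathbf r). \tag{5}$$

*Proof.* After relabelling, the ordering is the forward one. From $A_ie=r_i+\sum_{j<i}A_iA_j^*r_j$ we get
$$u_i=r_i-\tfrac12A_iA_i^*r_i+\tfrac12\sum_j\operatorname{sgn}(i-j)A_iA_j^*r_j .$$
This defines $\mathbf N$ and proves the compactness assertion.

Let $\Sigma=(\operatorname{sgn}(i-j))_{i,j}$ act on $X^p$, and let $\mathbf E=\omega^{-1/2}\operatorname{diag}(A_i)$, which is a contraction. Then
$$\mathbf N=(I-\mathbf E\mathbf E^*)+\mathbf E\big((1-\tfrac\omega2)I+\tfrac\omega2\Sigma\big)\mathbf E^*.$$
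Thus $\mathbf N$ is the compression of the normal operator $I\oplus((1-\frac\omega2)I+\frac\omega2\Sigma)$ by the isometry $((I-\mathbf E\mathbf E^*)^{1/2},\mathbf E^*)$.

The skew-symmetric matrix $\Sigma$ has the eigenvectors $(z^j)_j$ with $z^p=-1$. Its eigenvalues $(z+1)/(z-1)$ have modulus at most $\cot(\pi/2p)$. The spectrum of the normal operator therefore lies in the union of $\{1\}$ and the segment joining $\rho_0e^{\pm i\theta}$.

The closed disc with centre $\rho_0/\cos\theta$ and radius $\rho_0\tan\theta$ contains this segment. It meets the real axis in
$$\Big[\frac{1-\omega/2}{1+\sin\theta},\ \frac{1-\omega/2}{1-\sin\theta}\Big].$$
This interval contains $1$, because $\sin\theta\ge\omega/\sqrt{\omega^2+(2-\omega)^2}\ge\omega/2$. Hence $\|\mathbf N-(\rho_0/\cos\theta)I\|\le\rho_0\tan\theta$. This gives invertibility and, upon squaring, (5). □

In particular, there is $c_0=c_0(p,\omega)>0$ such that
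$$(\mathbf N\mathbf r,\mathbf r)\ge c_0\big(\|\mathbf N\mathbf r\|^2+\|\mathbf r\|^2\big)\qquad\text{for all }\mathbf r. \tag{6}$$

## 3 Analysis of arbitrary schedules

We begin with the propagated data error.

**Lemma 3.1.** *For every schedule,*
$$\|x_{k+1}^\delta-x^\dagger\|^2\le\|x_k^\delta-x^\dagger\|^2-\frac{2-\omega}{2(1+p\omega)^2}\|\mathbf Ax_k^\delta-\mathbf y^\delta\|^2+\frac{2\delta^2}{2-\omega}, \tag{7}$$
*and $\|x_k^\delta-x_k\|^2\le2k\delta^2/(2-\omega)$.*

*Proof.* Let $\eta_i=y_i^\delta-y_i$, and let $r_i$ now denote the noisy residual at the time of the visit. The $i$-th step changes the squared error by
$$-2(r_i+\eta_i,r_i)+\|A_i^*r_i\|^2\le-\frac{2-\omega}{2}\|r_i\|^2+\frac2{2-\omega}\|\eta_i\|^2 .$$
Moreover, $A_ix_k^\delta-y_i^\delta=r_i+\sum_jA_iA_j^*r_j$, with the sum over the indices visited before $i$. Hence $\|\mathbf Ax_k^\delta-\mathbf y^\delta\|\le(1+p\omega)\|\mathbf r\|$, and (7) follows.

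For the second assertion, apply (7) with solution $0$, initial guess $0$ and data $\mathbf y^\delta-\mathbf y$. □

The next lemma replaces the spectral theory that is available for a fixed order.

**Lemma 3.2.** *Let $0<\beta<1$, and assume that (a) $\beta<2\nu_*$ or (b) $\mathbf A$ is compact. If $e_0=\mathbf A^*\mathbf w_0$, then $e_k=\mathbf A^*\mathbf w_k$, where for all $k\ge0$ and $s\ge1$*
$$\|e_k\|^2+\frac{\|\mathbf w_k\|^2}{k+s}\le C\Big(\frac s{k+s}\Big)^{\beta}\Big(\|e_0\|^2+\frac{\|\mathbf w_0\|^2}{s}\Big). \tag{8}$$
*The constant does not depend on the schedule. In case (a) it depends only on $p,\omega,\beta$.*

*Proof.* In each sweep we update $\mathbf w_+=\mathbf w-\mathbf r$, and we put $\bar{\mathbf w}=\frac12(\mathbf w+\mathbf w_+)$. Let $P$ and $Q$ be the spectral projections of $\mathbf A^*\mathbf A$ and $\mathbf A\mathbf A^*$ for an interval $[\lambda,\infty)$, $\lambda>0$. Then $\mathbf AP=Q\mathbf A$. Consider
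$$V_t(\mathbf w)=t^\beta\big(\|e\|^2+L\|Pe\|^2\big)+\tfrac12\beta\rho\,t^{\beta-1}\|\mathbf w\|^2,\qquad e=\mathbf A^*\mathbf w.$$
In case (a) we take $\rho=\rho_0$ and $L=0$. In case (b) we take $\rho=1$, and choose $L$ and $\lambda$ below. It suffices to prove $V_{t+1}(\mathbf w_+)\le V_t(\mathbf w)$ for all $t\ge t_0$, since (8) then follows with $t=k+s+t_0$.

We apply to each term the identity
$$a_+\|z_+\|^2-a\|z\|^2=(a_+-a)\big(\|\bar z\|^2+\tfrac14\|z_+-z\|^2\big)+(a_++a)(\bar z,z_+-z),$$
where $\bar z=\frac12(z+z_+)$. Put $\mathbf z=\bar{\mathbf w}/t$. Using $\|\bar e\|^2=t(\mathbf z,\mathbf u)$ and $\|P\bar e\|^2\le\|\mathbf u\|^2/\lambda$, we obtain
$$t^{-\beta}\big(V_{t+1}(\mathbf w_+)-V_t(\mathbf w)\big)=\mathcal Q+O(t^{-1})\big(\|\mathbf z\|^2+\|\mathbf u\|^2+\|\mathbf r\|^2\big), \tag{9}$$
with
$$\mathcal Q=\beta(\mathbf z,\mathbf u-\rho\mathbf r)-\tfrac12\beta\rho(1-\beta)\|\mathbf z\|^2-2(\mathbf u,\mathbf r)-2L(Q\mathbf u,\mathbf r).$$
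Completing the square gives
$$\mathcal Q=-\tfrac12\beta\rho(1-\beta)\Big\|\mathbf z-\frac{\mathbf u-\rho\mathbf r}{\rho(1-\beta)}\Big\|^2+\mathcal Q_0,$$
$$\mathcal Q_0=\frac{\beta\|\mathbf u-\rho\mathbf r\|^2}{2\rho(1-\beta)}-2(\mathbf u,\mathbf r)-2L(Q\mathbf u,\mathbf r).$$
Suppose that $\mathcal Q_0\le-c(\mathbf u,\mathbf r)$. Then (6) gives $\mathcal Q\le-c(\|\mathbf z\|^2+\|\mathbf u\|^2+\|\mathbf r\|^2)$, so (9) is nonpositive for large $t$. It remains to prove this bound on $\mathcal Q_0$.

In case (a), inequality (5) reads $\|\mathbf u-\rho\mathbf r\|^2\le2\rho(\sec\theta-1)(\mathbf u,\mathbf r)$. Therefore
$$\mathcal Q_0\le\Big(\frac{\beta(\sec\theta-1)}{1-\beta}-2\Big)(\mathbf u,\mathbf r).$$
The factor is negative precisely when $\beta<2\nu_*$.

In case (b), the finitely many operators $\mathbf N^{-1}-I$ are compact. As $\lambda\to0$, $Q$ tends strongly to the projection onto $\overline{\mathcal R(\mathbf A)}$. Given $\varepsilon>0$, we can thus choose $\lambda$ so that
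$$\|(\mathbf N^{-1}-I)(I-Q)\mathbf u\|\le\varepsilon\|\mathbf u\|$$
for all orderings and all $\mathbf u\in\mathcal R(\mathbf A)$. Since $\mathbf r=\mathbf N^{-1}Q\mathbf u+\mathbf N^{-1}(I-Q)\mathbf u$, it follows from (6) that
$$\|\mathbf u-\mathbf r\|^2\le2(1+c_0^{-1})^2\|Q\mathbf u\|^2+2\varepsilon^2\|\mathbf u\|^2,\qquad (Q\mathbf u,\mathbf r)\ge c_0\|Q\mathbf u\|^2-\varepsilon\|\mathbf u\|^2 .$$
Choose $L$, independently of $\varepsilon$, so that the terms with $\|Q\mathbf u\|^2$ cancel in the resulting bound for $\mathcal Q_0$. For small $\varepsilon$, (6) then gives $\mathcal Q_0\le-(\mathbf u,\mathbf r)$. □

**Lemma 3.3.** *Let $\beta$ be as in Lemma 3.2, let $0<\nu<\beta/2$, and let $e_0=(\mathbf A^*\mathbf A)^\nu v$ with $\|v\|\le1$. Then $\|e_K\|\le CK^{-\nu}$ for all $K\ge1$. Moreover, for $0\le k\le K$,*
$$e_k=g+\mathbf A^*\mathbf w,\qquad\|g\|\le K^{-\nu},\qquad\|\mathbf w\|\le CK^{1/2-\nu}.$$

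*Proof.* Split $e_0$ by the spectral projections of $\mathbf A^*\mathbf A$. Let $e^{(0)}$ correspond to $(1/2,\infty)$, and $e^{(j)}$ to $(2^{-j-1},2^{-j}]$ for $1\le j\le\log_2K$. The remainder has norm at most $K^{-\nu}$, and so does its image $g$ under $k$ sweeps.

We have $\|e^{(j)}\|\le C2^{-j\nu}$ and $e^{(j)}=\mathbf A^*\mathbf w^{(j)}$ with $\|\mathbf w^{(j)}\|^2\le2^{j+1}\|e^{(j)}\|^2$. Lemma 3.2 with $s=2^j\le K$ yields
$$\|e_K^{(j)}\|\le CK^{-\beta/2}2^{j(\beta/2-\nu)},\qquad\|\mathbf w_k^{(j)}\|\le CK^{(1-\beta)/2}2^{j(\beta/2-\nu)} .$$
Summing over $j$ proves both assertions. □

**Theorem 1.** *Assume (2), and let $x_0-x^\dagger=(\mathbf A^*\mathbf A)^\nu v$ with $\|v\|\le1$. Suppose that $0<\nu<\nu_*$, or that $\mathbf A$ is compact and $0<\nu<1/2$. Then, for every schedule and $k\ge1$,*
$$\|x_k^\delta-x^\dagger\|\le C\big(k^{-\nu}+\sqrt k\,\delta\big). \tag{10}$$
*For $0<\delta\le1$, the choice $k=K:=\lceil\delta^{-2/(2\nu+1)}\rceil$ gives an error of at most $C\delta^{2\nu/(2\nu+1)}$. So does the first index $k_*$ with*
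$$\|\mathbf Ax_{k_*}^\delta-\mathbf y^\delta\|\le\tau\delta,\qquad\text{where }\tau>\frac{2(1+p\omega)}{2-\omega}\text{ is fixed},$$
*and $k_*\le CK$. The constants do not depend on the schedule. For $\nu<\nu_*$ they depend only on $p,\omega,\nu,\tau$.*

*Proof.* Estimate (10) follows from Lemmas 3.1 and 3.3. The a-priori rate follows from $K^{-\nu}\le\sqrt K\delta\le\sqrt2\,\delta^{2\nu/(2\nu+1)}$.

By (7), each sweep before $k_*$ reduces the squared error by at least $c\delta^2$. If $k_*>K$, then the error at $k_*$ is at most the error at $K$, whose square is at most $CK\delta^2$. This also gives $k_*\le CK$.

If $k_*\le K$, the two lemmas give $e:=x_{k_*}^\delta-x^\dagger=g+\mathbf A^*\mathbf w$ with $\|g\|\le C\sqrt K\delta$ and $\|\mathbf w\|\le CK\delta$. Since $\|\mathbf Ae\|\le(\tau+1)\delta$, we have
$$\|e\|^2\le\|g\|\,\|e\|+(\tau+1)\delta\|\mathbf w\|.$$
Hence $\|e\|\le C\sqrt K\delta$. □

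As the estimates are uniform in the schedule, they also cover random orderings and orderings chosen from the noisy residuals.

## 4 Analysis of the loss of optimality

Complex Hilbert spaces are regarded as real ones where necessary. A system with fewer than $p$ equations is completed by zero operators.

We first show that no stopping rule can compensate for slow convergence with exact data.

**Lemma 4.1.** *Let a system satisfying (2), a schedule, $x_0$ and $x^\dagger$ be given. The system can be enlarged, preserving (2), (3), $\|e_k\|$ and compactness, so that the following holds. For every $\delta>0$ and every sufficiently large $K$, there are data with noise level $\delta$ such that*
$$\inf_{k\ge0}\|x_k^\delta-x^\dagger\|\ge\min\{\|e_K\|,\tfrac14\sqrt K\,\delta\}.$$

*Proof.* Add a summand $\ell^2$ to $X$ and to $Y_0$. On it let $A_0=\operatorname{diag}(\sqrt{\lambda_j})$ with $\lambda_j=4^{-j}\min\{\omega,1\}$. Let the other operators, $x_0$ and $x^\dagger$ vanish there.

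Choose $j$ with $1/K\le\lambda_j<4/K$, and put noise of size $\delta$ in this coordinate. For $k\le K$ the original component of the error has norm at least $\|e_K\|$. For $k\ge K$ the new component has norm $(1-(1-\lambda_j)^k)\delta/\sqrt{\lambda_j}\ge\frac14\sqrt K\delta$. □

In particular, suppose that $\|e_k\|\ge ck^{-\beta}$ for all $k\ge1$, with $\beta>0$. Then for all small $\delta$ and suitable data, every iterate has error at least $c\delta^{2\beta/(2\beta+1)}$. This applies to Theorems 2 and 3 below.

### 4.1 Switching between the LK and sLK methods

Fix $b=\frac12\min\{\omega,1\}$, and let $0<q\le b$ be a small parameter. Let $H$ be the complex space $L^2$ of the unit circle, with orthonormal basis $\zeta^j$, $j\in\mathbb Z$. Let $H^2$ be the Hardy space and put $H_j=\zeta^jH^2$. Denote by $\chi$ multiplication by the indicator function of the upper half circle, and put $Z=\chi H$. Define
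$$\Lambda\zeta^j=q^{1+\max\{j,0\}}\zeta^j,\qquad X=H\oplus Z,\qquad D=\Lambda\oplus I,$$
$$B_0(x,z)=\sqrt b\,z\in Z,\qquad B_1(x,z)=x+\sqrt b\,z\in H,\qquad A_i=B_iD^{1/2}.$$
Since $A_0A_0^*=bI$ and $A_1A_1^*=\Lambda+b\chi$, we have $\|A_i\|^2\le\min\{\omega,1\}$. The block operator $\mathbf B$ is an isomorphism. Hence $\mathbf A^*$ is injective and $\mathcal R(\mathbf A^*)=\mathcal R(D^{1/2})$.

Let $J=(I-A_0^*A_0)^{1/2}=I\oplus\sqrt{1-b}\,I$, which commutes with $D$, and put
$$S_l=J^l(I-A_1^*A_1)^lJ^l,\qquad l=1,2.$$
Then $0\le S_l\le I$. On the error, $n$ forward sweeps act as $J^{-1}S_1^nJ$, and $n$ forward–backward pairs act as $S_2^n$.

With $\varphi_1(t)=1$ and $\varphi_2(t)=2-t$, we have
$$I-S_l=D^{1/2}M_lD^{1/2},\qquad M_l=I-J^{2l}+J^lB_1^*\varphi_l(\Lambda+b\chi)B_1J^l . \tag{11}$$
The operators $M_l$ are self-adjoint, and $cI\le M_l\le CI$ uniformly in $q$. Consequently
$$\|S_l^nD^{1/2}\|^2\le C\|S_l^n(I-S_l)S_l^n\|\le C/n. \tag{12}$$
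Thus LK and sLK both converge with rate $k^{-1/2}$ whenever $e_0\in\mathcal R(\mathbf A^*)$.

Replacing $\Lambda$ by $0$ in the formula for $M_l$ gives an operator $M_l^0=M_l+O(q)$, whose quadratic form is
$$l\|(1-\chi)x\|^2+\varphi_l(b)\Big(b\|z\|^2+\big\|\chi x+\sqrt b\,(1-b)^{l/2}z\big\|^2\Big).$$
Minimizing over $z$ shows that its Schur complement on $H$ is
$$G_l=l(1-\chi+\kappa_l\chi),\qquad\kappa_1=\frac1{2-b},\qquad\kappa_2=\frac{2-b}{2+2(1-b)^2}.$$
Here $\kappa_1\ne\kappa_2$, since $2+2(1-b)^2-(2-b)^2=b^2$. This difference is what the schedule will exploit.

Define real numbers $\alpha_1\neq\alpha_2$ by $\kappa_l=e^{-2\pi\alpha_l}$, and put
$$h_l(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{i\alpha_l},\qquad F_lf=\frac{f-f(0)h_l}{\zeta}\quad(f\in H^2).$$
Both $h_l$ and $1/h_l$ are bounded and analytic in the unit disc, and $h_l(0)=1$. We have $|h_l|^2=e^{-\pi\alpha_l}$ on the upper half circle and $|h_l|^2=e^{\pi\alpha_l}$ on the lower one. So $G_l$ is multiplication by a positive multiple of $|h_l|^2$.

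The schedule consists of stages $j=1,2,\dots$. Put $n_j=\lceil q^{-j-1/2}\rceil$. For odd $j$, stage $j$ consists of $n_j$ forward sweeps, and we set $l=1$. For even $j$, it consists of $n_j$ forward–backward pairs, and we set $l=2$. By (11), stage $j$ takes the error $D^{1/2}w$ to $D^{1/2}\Theta_jw$, where
$$\Theta_j=J^{-1}(I-M_1D)^{n_j}J\quad(j\text{ odd}),\qquad\Theta_j=(I-M_2D)^{n_j}\quad(j\text{ even}).$$
Let $P_j$ be the orthogonal projection of $X$ onto $X\ominus H_j$.

**Lemma 4.2.** *As $q\to0$, uniformly in $j\ge1$ and $f\in H^2$,*
$$\|\Theta_j\|=O(1),\qquad\|P_j\Theta_j\|=o(1),\qquad\|\Theta_j(\zeta^{j-1}f)-\zeta^jF_lf\|=o(1)\|f\|.$$

*Proof.* Write $M=M_l$, $P=P_j$ and $n=n_j$. The operator $D$ commutes with $P$. It satisfies $D\ge q^j$ on $\mathcal R(P)$ and $D\le q^{j+1}$ on $H_j$.

By (11), $0\le M^{1/2}DPM^{1/2}\le M^{1/2}DM^{1/2}\le I$. Conjugation with $M^{1/2}$ therefore shows that the powers of $I-MD$ and of $I-MDP$ are uniformly bounded. By telescoping,
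$$\|(I-MD)^n-(I-MDP)^n\|\le Cnq^{j+1}=O(q^{1/2}).$$

Let $\tilde M$ be the compression of $M$ to $\mathcal R(P)$. Then $\Pi=I-M\tilde M^{-1}P$ is the projection onto $H_j$ along $M\mathcal R(P)$. The operator $I-MDP$ fixes $H_j$. For $v\in\mathcal R(P)$ we have
$$(I-MDP)^nMv=M(I-D\tilde M)^nv .$$
Since $cq^j\le\tilde M^{1/2}D\tilde M^{1/2}\le I$, this vector has norm at most $C(1-cq^j)^n\|v\|=o(1)\|v\|$. Hence
$$(I-MD)^n=\Pi+o(1)=\Pi^0+o(1),$$
where $\Pi^0$ is defined like $\Pi$, with $M_l^0$ in place of $M$. As $J$ is the identity on $H$, the first two assertions follow. For the third, it remains to compute $\Pi^0$ on $H_{j-1}$.

For each $x\in H$ there is $z\in Z$ with $M_l^0(x,z)=(G_lx,0)$. Hence $\Pi^0$ annihilates $G_l(H\ominus H_j)$. This space contains $\zeta^{j-1}h_l$, because $\zeta^{j-1}/\overline{h_l}$ is orthogonal to $H_j$. On the other hand, $\zeta^{j-1}(f-f(0)h_l)$ belongs to $H_j$. Thus $\Pi^0(\zeta^{j-1}f)=\zeta^jF_lf$. □

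**Lemma 4.3.** *Let $F=F_2F_1$. Then $H^2$ is the direct sum of closed $F$-invariant subspaces $\mathcal U$ and $\mathcal V$, with $0<\dim\mathcal U<\infty$. There are an equivalent norm $|\cdot|$ and numbers $1<r_0<r_1$ such that*
$$|Fu|\ge r_1|u|\quad(u\in\mathcal U),\qquad|Fv|\le r_0|v|\quad(v\in\mathcal V).$$

*Proof.* Put $t=\pi/(2|\alpha_1-\alpha_2|)$ and $a=\tanh(t/2)\in(0,1)$. Then $h_l(\pm a)=e^{\pm i\alpha_lt}$. The nonzero bounded functional
$$\psi(f)=e^{-i\alpha_1t}f(a)-e^{i\alpha_1t}f(-a)$$
satisfies
$$\psi(h_1)=0,\qquad\psi(\zeta h_2)=2a\cos\big((\alpha_2-\alpha_1)t\big)=0.$$
Since $\zeta^2Ff-f$ is a linear combination of $h_1$ and $\zeta h_2$, we get $a^2\psi(Ff)=\psi(f)$. Hence $a^{-2}>1$ belongs to the spectrum of $F$.

The operator $F$ differs by a finite rank operator from the square of the backward shift, which is a contraction. By the analytic Fredholm theorem, its spectrum outside the closed unit disc consists of isolated eigenvalues of finite algebraic multiplicity. Choose a circle about $0$ in the resolvent set, with radius between $1$ and $a^{-2}$. The corresponding Riesz decomposition [7] gives $\mathcal U$ and $\mathcal V$. The norm is obtained from the spectral radius formula, applied to $(F|_{\mathcal U})^{-1}$ and $F|_{\mathcal V}$. □

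**Theorem 2.** *For every $\omega\in(0,2)$ there are a system of two equations satisfying (2), a solution satisfying (3) for all $\nu>0$, and $\gamma\in(0,1/2)$ with the following properties. The LK and sLK methods each give $\|e_k\|=O(k^{-1/2})$. A schedule that switches between them only $O(\log k)$ times in the first $k$ sweeps gives*
$$\|e_k\|\ge c\,k^{-1/2+\gamma}\qquad\text{for all }k\ge1.$$

*Proof.* We use the system and schedule above. The assertion on LK and sLK follows from (12).

Since $\dim\mathcal U<\infty$, we can fix $m\in\mathbb N$ and $\varepsilon\in(0,1)$ with the following property. If $u\in\mathcal U$, $v\in\mathcal V$ and $|v|\le\varepsilon|u|$, then the Taylor polynomial of degree $m$ of $u+v$ has norm at least $c|u|$. These choices do not depend on $q$.

For $e_0=D^{1/2}w_0$ write
$$w_n:=\Theta_{2n}\cdots\Theta_1w_0=\zeta^{2n}f_n+g_n,\qquad g_n=P_{2n}w_n,\qquad f_n=u_n+v_n,$$
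with $u_n\in\mathcal U$ and $v_n\in\mathcal V$. Lemma 4.2 gives a number $\eta>0$, tending to $0$ with $q$, such that
$$\|f_{n+1}-Ff_n\|\le\eta\|f_n\|+C\|g_n\|,\qquad\|g_{n+1}\|\le\eta(\|f_n\|+\|g_n\|).$$
Suppose that
$$|v_n|<\varepsilon|u_n|,\qquad\|g_n\|<\sqrt\eta\,|u_n|. \tag{13}$$
Then
$$|u_{n+1}|\ge(r_1-C\sqrt\eta)|u_n|,\quad|v_{n+1}|\le(r_0\varepsilon+C\sqrt\eta)|u_n|,\quad\|g_{n+1}\|\le C\eta|u_n|.$$
We fix $q<1/r_0$ so small that these inequalities imply (13) for $n+1$, together with $|u_{n+1}|\ge r_0|u_n|$.

For $n=0$, condition (13) defines a nonempty open subset of $X$. Consider the vectors $\mathbf B^*\mathbf w$, with $\mathbf w$ in a spectral subspace of $\mathbf A\mathbf A^*$ for some interval $[\lambda,\infty)$, $\lambda>0$. They are dense in $X$, since $\mathbf A^*$ is injective. Choose $w_0$ of this form satisfying (13). Then $e_0=\mathbf A^*\mathbf w$ satisfies (3) for all $\nu>0$.

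After $2n$ stages, the number of sweeps $k_n$ is comparable to $q^{-2n}$, and
$$\|e_{k_n}\|\ge\|\Lambda^{1/2}\zeta^{2n}f_n\|\ge c\,q^{n+(m+1)/2}r_0^n .$$
This is the claimed bound at $k=k_n$, with $\gamma=\log r_0/(2\log(1/q))$. It extends to all $k$, since $\|e_k\|$ is nonincreasing and $k_{n+1}/k_n$ is bounded. □

### 4.2 Systems with many equations

The exponent $\gamma$ in Theorem 2 is very small. We now show that for many equations the loss is as large as Theorem 1 permits, up to a constant factor in the exponent. Let $p\ge12$ and put
$$m=\lfloor p/4\rfloor,\qquad d=\frac{2-\omega}{\omega}\tan\frac\pi m.$$

**Lemma 4.4.** *There is $\Gamma\in\mathbb C$ with $\operatorname{Re}\Gamma=d\operatorname{Im}\Gamma>0$ such that the following holds. For small $\varepsilon>0$ there are linear functionals $a_1,\dots,a_m$ on $\mathbb C^2$, spanning the dual space and with $\|a_n\|^2=\omega$, for which $W=(I-a_m^*a_m)\cdots(I-a_1^*a_1)$ has these properties:*

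*(i) $W$ has an eigenvector $(1,O(\varepsilon))$ with eigenvalue $1-\varepsilon^2\Gamma+O(\varepsilon^4)$.*

*(ii) $W^*W$ is diagonal, with first entry $\|W\|^2\ge1-2\varepsilon^2\operatorname{Re}\Gamma+O(\varepsilon^4)$.*

*Proof.* Let $\mu=e^{2\pi i/m}$ and
$$a_n(\xi,z)=\Big(\frac\omega{1+\varepsilon^2}\Big)^{1/2}(z-\varepsilon\mu^n\xi),\qquad n=0,\dots,m.$$
With $U=\operatorname{diag}(1,\mu)$ and $E=I-a_0^*a_0$, we have $I-a_n^*a_n=U^nEU^{-n}$. Since $U^m=I$, it follows that $W=(EU^{-1})^m$.

Computing the trace and determinant of $EU^{-1}$ gives the characteristic equation
$$(\lambda-1)\big(\lambda-(1-\omega)\bar\mu\big)=-\lambda\,\omega(1-\bar\mu)\frac{\varepsilon^2}{1+\varepsilon^2}.$$
For $\varepsilon=0$ the root $\lambda=1$ is simple, with eigenvector $(1,0)$. Expanding this root gives (i), with
$$\Gamma=\frac{m\omega(1-\bar\mu)}{1-(1-\omega)\bar\mu}=\frac{m\omega}{1-\frac\omega2-\frac{i\omega}2\cot\frac\pi m}.$$

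Finally, $W^*W=\operatorname{diag}(1,(1-\omega)^{2m})+O(\varepsilon)$ is diagonalized by a unitary matrix $I+O(\varepsilon)$. Composing all $a_n$ with this matrix preserves (i) and makes $W^*W$ diagonal, with the larger eigenvalue first. The inequality in (ii) holds because the norm dominates the spectral radius. □

**Theorem 3.** *Let $p\ge12$, $\omega\in(0,2)$ and $d\le1/16$. There are a system of $p$ equations, in which each $A_i^*A_i$ is $\omega$ times an orthogonal projection, a solution with $x_0-x^\dagger\in\mathcal R(\mathbf A^*)$, and a schedule using only two orderings, such that*
$$\|e_k\|\ge c\,k^{-8d}\qquad\text{for all }k\ge1.$$

*Proof.* Let $X$ be the orthogonal sum of a real space with orthonormal basis $\phi_1,\phi_2,\dots$ and of copies $Z_1,Z_2,\dots$ of $\mathbb C$. Put
$$X_j=\operatorname{span}\{\phi_j,\phi_{j+1}\}\oplus Z_j,\qquad X_{<j}=\operatorname{span}\{\phi_1,\dots,\phi_{j-1}\}\oplus Z_1\oplus\dots\oplus Z_{j-1}.$$
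Identify $X_j$ with $\mathbb C^2$ by $(s\phi_j+t\phi_{j+1},z)\mapsto(s+it,z)$. On $X_j$ take the functionals $a_n^{(j)}$ and the matrix $W_j$ of Lemma 4.4, with parameter $\varepsilon_j=2^{-j}\varepsilon$.

The spaces $X_j$ with $j$ of a given parity $l\in\{0,1\}$ are mutually orthogonal. Let $A_{l,n}$ be the direct sum of the $a_n^{(j)}$ over these $j$, extended by zero. Our system contains two copies of each $A_{l,n}$, which gives $4m\le p$ equations. Since the $a_n^{(1)}$ span the dual of $X_1$, the initial error $e_0=\phi_1$ lies in $\mathcal R(\mathbf A^*)$.

Ordering $l$ runs through $A_{1-l,1},\dots,A_{1-l,m}$, then through their copies in reverse, and then twice through $A_{l,1},\dots,A_{l,m}$. It acts on the error by
$$T_l=\Big(\bigoplus_{j\equiv l}W_j^2\Big)\Big(\bigoplus_{j\not\equiv l}W_j^*W_j\Big),$$
where each factor is extended by the identity.

By (ii), the right factor multiplies each $\phi_i$ and each $Z_i$ by a real number. For $j\equiv l$, the spaces $X_j$ and $X_{<j}$ are therefore invariant under $T_l$. On $X_j$ the right factor fixes $Z_j$ and multiplies $\phi_j$ and $\phi_{j+1}$ by $\|W_{j-1}\|^2$ and $\|W_{j+1}\|^2$, respectively, with $W_0:=I$. Since $\varepsilon_{j-1}=2\varepsilon_j$,
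$$\|(T_l-W_j^2)|_{X_j}\|\le(8+o(1))\,\varepsilon_j^2\operatorname{Re}\Gamma . \tag{14}$$
Here and below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $j$.

Stage $j$ of the schedule consists of $n_j=\lceil\pi/(4\varepsilon_j^2\operatorname{Im}\Gamma)\rceil$ sweeps in the ordering $l\equiv j$. By (i) and $\|W_j\|\le1$,
$$W_j^{2n_j}(1,0)=(-ie^{-\pi d/2},0)+o(1),$$
that is, $W_j^{2n_j}\phi_j=-e^{-\pi d/2}\phi_{j+1}+o(1)$. By (14) and telescoping, $T_l^{n_j}$ differs from $W_j^{2n_j}$ on $X_j$ by at most $2\pi d+o(1)$. Since $5\pi/2<8$, for small $\varepsilon$ the numbers $t_j=(T_l^{n_j}\phi_j,\phi_{j+1})$ satisfy
$$|t_j|\ge e^{-\pi d/2}-2\pi d-o(1)\ge1-8d\ge4^{-8d}.$$
The last inequality uses $8d\le1/2$.

We have $X_j+X_{<j}\subset\mathbb R\phi_{j+1}+X_{<j+1}$. By induction and the invariance noted above, the error after stage $j$ belongs to
$$t_1\cdots t_j\,\phi_{j+1}+X_{<j+1}.$$
Its norm is thus at least $4^{-8dj}$, while the number of sweeps is comparable to $4^j$. Monotonicity of $\|e_k\|$ completes the proof. □

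**Corollary 1.** *For all $p\ge2$ and $\omega\in(0,2)$ we have $\nu_*\le\nu(p,\omega)<1/2$. If $p\ge12$ or $\omega\le1$, then, with $\Omega=\omega p/(2-\omega)$,*
$$\frac1{2+\Omega}\le\nu(p,\omega)\le\frac{208}{\Omega}.$$

*Proof.* The first assertion follows from Theorems 1 and 2. Moreover, $\nu_*\ge1/(2+\tan\theta)\ge1/(2+\Omega)$.

Let $p\ge12$. Then $\nu(p,\omega)\le8d$: for $d\le1/16$ by Theorem 3, because $\mathcal R(\mathbf A^*)\subset\mathcal R((\mathbf A^*\mathbf A)^\nu)$ for $\nu\le1/2$, and trivially otherwise. Since $m\ge\max\{3,p/5\}$, convexity of the tangent gives $\tan(\pi/m)\le3\sqrt3/m\le15\sqrt3/p$. Hence $8d\le208/\Omega$.

If $p<12$ and $\omega\le1$, then $\Omega\le11$ and the upper bound is trivial. □

### 4.3 Compact operators

For compact $\mathbf A$ and $x_0-x^\dagger\in\mathcal R(\mathbf A^*)$, Theorem 1 gives $\|e_k\|\le k^{-1/2+o(1)}$ for every schedule. Nothing more can be said in general.

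**Theorem 4.** *Let $\omega\in(0,2)$ and let $\varepsilon_k>0$ tend to zero. There are two compact operators satisfying (2), a solution with $x_0-x^\dagger\in\mathcal R(\mathbf A^*)$, and a schedule of forward and backward sweeps such that*
$$\|e_k\|\ge k^{-1/2+\varepsilon_k}\qquad\text{for infinitely many }k.$$

*Proof.* We construct the schedule inductively. Suppose its first $k_{n-1}$ sweeps are fixed, with $k_0=0$. Take the system of Theorem 2 with $2^{-n}\min\{\omega,1\}$ in place of $\omega$, and append its schedule. The operators
$$(I-A_i^*A_i)^{-1}=I+A_i^*(I-A_iA_i^*)^{-1}A_i$$
map $\mathcal R(\mathbf A^*)$ into itself. So there is an initial error $\mathbf A^*\mathbf w^{(n)}$, with $\|\mathbf w^{(n)}\|\le2^{-n}$, which the first $k_{n-1}$ sweeps turn into a nonzero multiple of the initial error in Theorem 2. For some large $k_n>k_{n-1}$, the error after $k_n$ sweeps is then at least $k_n^{-1/2+\varepsilon_{k_n}}$. We fix the schedule up to $k_n$.

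Let $P$ be the orthogonal projection onto the span of the finitely many errors met up to that time, including the initial error and those within sweeps. Replacing $A_i$ by $A_iP$ changes none of these errors. The initial error is still $(\mathbf AP)^*\mathbf w^{(n)}$.

Now take the direct sum of these finite rank systems over $n$. It is compact, because the norms of the summands tend to zero. The sum of the initial errors lies in the range of its adjoint, and it has the required property at every $k_n$. □

For example, take $\varepsilon_k=(\log(k+1))^{-1/2}$ and apply Lemma 4.1 with $K=k_n$ and $\delta=K^{-1+\varepsilon_K}$. This yields a compact system and a schedule for which no stopping rule attains the order $\delta^{1/2}$ under (3) with $\nu=1/2$.

## 5 Conclusion

Changing the order of the equations affects the exponent of convergence of Kaczmarz type methods, and not only the constants. Low source exponents are always safe, but the exponent $1/2$ is not guaranteed for any stepsize. For $\omega\le1$, the threshold $\nu(p,\omega)$ stays bounded away from zero as $p$ grows if and only if $\omega=O(1/p)$. The stepsize independent of $p$, an advantage of sLK noted in [8], therefore has a price when the order is left free.

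Compactness restores every exponent below $1/2$, but with constants that depend on the operator. Indeed, the truncation in the proof of Theorem 4 turns the examples of Theorems 2 and 3 into finite-dimensional ones, for any given number of sweeps. So no bound that is uniform over matrices of all sizes can avoid the loss.

We have not determined the exact value of $\nu(p,\omega)$, and the constants in Corollary 1 are far apart. We also do not know whether forward and backward sweeps alone can force an exponent of order $1/p$. Finally, the schedules in Section 4 are specially constructed, so these lower bounds say nothing about the typical behaviour of random reshuffling.
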